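# A One-Inequality Proof of Weak Convergence of a Cyclic Algorithm for the Split Common Fixed Point Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang and Cui (Math. Model. Anal., 18(4):537–542, 2013) showed that the cyclic algorithm of Tang, Peng and Liu converges weakly to a solution of the split common fixed point problem in Hilbert spaces. They assume that a solution exists, that each of the finitely many mappings $T$ is demicontractive with $I-T$ demiclosed at zero, and that the step sizes stay away from the ends of their admissible intervals. We give a shorter, self-contained proof under the same hypotheses. The two stages of the algorithm are read as steps of a single recursion, so that one inequality and one limit argument handle all the constraints, without auxiliary lemmas.

**Keywords:** split common fixed point problem, demicontractive mapping, cyclic algorithm, weak convergence.

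**AMS Subject Classification:** 47J25; 49J53; 65K10.

## 1 Introduction

Let $A:H_1\to H_2$ be a bounded linear mapping between Hilbert spaces. Given closed convex sets $C\subseteq H_1$ and $Q\subseteq H_2$, the *split feasibility problem* [7] asks for a point $x\in C$ with $Ax\in Q$. Its best-known solution method is Byrne's CQ algorithm [3], which uses the metric projections onto $C$ and $Q$.

Censor and Segal [8] replaced these sets by fixed point sets. For mappings $U_1,\dots,U_p:H_1\to H_1$ and $T_1,\dots,T_s:H_2\to H_2$, their *split common fixed point problem* is to find

$$x\in\bigcap_{i=1}^p \mathrm{Fix}(U_i)\quad\text{with}\quad Ax\in\bigcap_{j=1}^s \mathrm{Fix}(T_j). \tag{1.1}$$

They worked with directed mappings. Moudafi [10] treated the larger class of demicontractive mappings when $p=s=1$, and Tang, Peng and Liu [12] extended his method to the cyclic algorithm

$$\begin{cases} u_n=x_n-\gamma A^*(I-T_{\mathrm j(n)})Ax_n,\\ x_{n+1}=(1-\alpha_n)u_n+\alpha_nU_{\mathrm i(n)}u_n,\end{cases} \tag{1.2}$$

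where $\mathrm i(n)=(n\bmod p)+1$ and $\mathrm j(n)=(n\bmod s)+1$. Their convergence theorem requires continuous mappings. Wang and Cui [14] removed this requirement, and their result is Theorem 1 below.

Earlier proofs of results of this kind follow two routes. The direct route of [10, 14] treats the two lines of (1.2) separately. In [14], which has the shortest direct proof of Theorem 1 known to us, each line has its own descent estimate and each family of mappings has its own cluster point argument. A lemma on Fejér monotone sequences is then quoted from [1].

The second route [4, 6, 15] turns $Ax\in\mathrm{Fix}(T)$ into a fixed point condition for the Landweber operator $I-\|A\|^{-2}A^*(I-T)A$. This makes all the constraints alike, but at a cost. One must identify the fixed points of the new operator, show that it inherits quasi-nonexpansiveness and demiclosedness, and invoke a general convergence theorem. Cegielski [5, Example 2.14] recovers Moudafi's theorem in this way, using also results on relaxations and compositions. See [2] for a related reduction to quasi-nonexpansive mappings.

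In this note we make the constraints alike in the opposite direction, where there is nothing to verify: $x\in\mathrm{Fix}(U_i)$ is already a split constraint, whose linear mapping is $I$. The sequence $x_0,u_0,x_1,u_1,\dots$ then obeys a single recursion. The second estimate and the second cluster point argument of the direct route disappear, and none of the operator theory of the second route is needed. We also supply a step that is left unjustified in [14] (see Remark 1).

The contribution is this shorter argument; the theorem and the individual tools are known. The computation in (3.2) is that of [10] and [14, Lemma 2]. Listing $I$ among the linear mappings is a device from work on problems with multiple output sets (cf. [13]). Passing to a nearby iteration at which a given constraint is used is standard for almost cyclic methods (see [1] and [9, Theorem 5.3.1]). The last paragraph of the proof is Opial's argument [11], written out in full.

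## 2 Preliminaries and Notation

Hilbert spaces are taken to be real; in the complex case, use the real part of the inner product. We write $\to$ for norm convergence and $\rightharpoonup$ for weak convergence. A *weak cluster point* of a sequence is the weak limit of one of its subsequences.

We use two textbook facts. Bounded linear mappings preserve weak convergence. A bounded sequence in a Hilbert space has a weak cluster point, and it converges weakly if it has only one.

Let $R$ be a self-mapping of a Hilbert space whose fixed point set $\mathrm{Fix}(R)$ is nonempty. We call $I-R$ *demiclosed at zero* if $v_k\rightharpoonup v$ and $(I-R)v_k\to0$ together imply $v\in\mathrm{Fix}(R)$. For $\kappa<1$, we call $R$ *$\kappa$-demicontractive* if

$$\|Rv-f\|^2\le\|v-f\|^2+\kappa\|v-Rv\|^2$$

for all $v$ and all $f\in\mathrm{Fix}(R)$. On expanding $\|(v-f)-(I-R)v\|^2$, this becomes

$$2\langle v-f,(I-R)v\rangle\ge(1-\kappa)\|(I-R)v\|^2. \tag{2.1}$$

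## 3 Weak Convergence Theorem

**Assumption 1.** The data of problem (1.1) satisfy the following conditions.

- The set $\mathcal S$ of solutions is nonempty.
- Every $I-U_i$ and every $I-T_j$ is demiclosed at zero.
- Each $U_i$ is $\nu_i$-demicontractive and each $T_j$ is $\tau_j$-demicontractive.

Put $\nu=\max_i\nu_i$ and $\tau=\max_j\tau_j$. Then (2.1) holds for every $U_i$ with $\kappa=\nu$, and for every $T_j$ with $\kappa=\tau$.

**Theorem 1 [Wang–Cui [14]].** *Suppose that Assumption 1 holds, that $\gamma>0$ satisfies $\gamma\|A\|^2<1-\tau$, and that $\epsilon\le\alpha_n\le1-\nu-\epsilon$ for some $\epsilon>0$ and all $n$. Then, for every $x_0\in H_1$, the sequence $\{x_n\}$ defined by (1.2) converges weakly to a point of $\mathcal S$.*

*Proof.* Number the half-steps of (1.2) consecutively by setting

$$(y_k,B_k,R_k,\lambda_k,\kappa_k)=\begin{cases}(x_n,\ A,\ T_{\mathrm j(n)},\ \gamma,\ \tau), & k=2n,\\ (u_n,\ I,\ U_{\mathrm i(n)},\ \alpha_n,\ \nu), & k=2n+1.\end{cases}$$

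Both lines of (1.2) now read

$$y_{k+1}=y_k-\lambda_kB_k^*r_k,\qquad r_k:=(I-R_k)B_ky_k, \tag{3.1}$$

and $z\in\mathcal S$ means that $B_kz\in\mathrm{Fix}(R_k)$ for all $k$. For such a $z$, (3.1) and (2.1) give

$$\begin{aligned}\|y_k-z\|^2-\|y_{k+1}-z\|^2&=2\lambda_k\langle B_ky_k-B_kz,r_k\rangle-\lambda_k^2\|B_k^*r_k\|^2\\ &\ge\lambda_k\big(1-\kappa_k-\lambda_k\|B_k\|^2\big)\|r_k\|^2\ \ge\ \mu\|r_k\|^2,\end{aligned} \tag{3.2}$$

where $\mu=\min\{\gamma(1-\tau-\gamma\|A\|^2),\,\epsilon^2\}>0$. Hence $\|y_k-z\|$ converges for each $z\in\mathcal S$. As $\mathcal S\neq\emptyset$, it follows that $\{y_k\}$ is bounded and $r_k\to0$. Since $\lambda_k\|B_k\|$ is bounded, (3.1) yields $y_{k+1}-y_k\to0$.

Let $y_k\rightharpoonup w$ along a subsequence. Fix any one of the pairs $(B,R)=(A,T_j)$ or $(I,U_i)$, and let $k'$ be the first index $\ge k$ at which this pair is used. Then $k'-k<2\max\{p,s\}$, so $y_{k'}-y_k\to0$. Along the same subsequence, therefore,

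$$By_{k'}\rightharpoonup Bw\qquad\text{and}\qquad(I-R)By_{k'}=r_{k'}\to0.$$

Demiclosedness gives $Bw\in\mathrm{Fix}(R)$. The pair was arbitrary, so $w\in\mathcal S$.

If $w$ and $\tilde w$ are weak cluster points of $\{y_k\}$, then both lie in $\mathcal S$, and so

$$2\langle y_k,w-\tilde w\rangle=\|y_k-\tilde w\|^2-\|y_k-w\|^2+\|w\|^2-\|\tilde w\|^2$$

converges. Its limit equals both $2\langle w,w-\tilde w\rangle$ and $2\langle\tilde w,w-\tilde w\rangle$, whence $w=\tilde w$. Thus $\{y_k\}$ converges weakly to a point of $\mathcal S$, and so does $x_n=y_{2n}$. □

*Remark 1.* The proof in [14] needs, for a given weak cluster point and *every* index $j$, a subsequence converging weakly to that point on which $\mathrm j(n)=j$. The reason given there is that the index set is finite, but this yields only *some* index $j$. For example, with $s=2$, the sequence $(-1)^n$ approaches $1$ only along $\mathrm j(n)=1$. The claim does hold for (1.2), because $x_{n+1}-x_n\to0$. This follows from the estimates of [14], although it is not stated there. In the proof above, the passage from $k$ to $k'$ supplies this step.

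*Remark 2.* The cyclic order was used only to bound $k'-k$. Under its other hypotheses, Theorem 1 therefore holds whenever there is an $M$ such that every $U_i$ and every $T_j$ is used in any $M$ consecutive iterations. The proof is the same, with $k'-k<2M$.
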